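\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Narrow Gap $k$-Means Versus Clustering Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek reconciled $k$-means with weakened forms of Kleinberg's axioms on data whose squared gap between clusters exceeds twice the total clustering cost.
We replace this threshold by one that is never larger, can be $n/2$ times smaller on $n$ points, and on every instance is within a factor $7/2$ of the best possible.
We also find the sharp threshold in terms of cluster diameters.
The resulting clustering function is deterministic, runs in quadratic time and always returns a global $k$-means optimum.
\end{abstract}

\section{Introduction}

Let $S$ be a set of $n\ge2$ points. A \emph{pseudo-distance} on $S$ is a symmetric function $d$ that is zero on the diagonal and positive elsewhere. Given a partition $\Gamma$ of $S$, a \emph{$\Gamma$-transformation} of $d$ is a pseudo-distance $d'$ with $d'\le d$ inside the clusters of $\Gamma$ and $d'\ge d$ between them. Kleinberg \cite{Kle} proved that no map $f$ from pseudo-distances to partitions is at once scale-invariant, rich (onto) and consistent ($f(d')=f(d)$ for every $f(d)$-transformation $d'$ of $d$).

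The $k$-means method violates consistency even when $k$ is fixed. It minimizes
\begin{equation}\label{eq:Q}
Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{i,l\in C}d(i,l)^2
\end{equation}
over partitions into $k$ clusters. For Euclidean $d$, this is the sum of squared distances to the cluster centres. We call $\Gamma$ \emph{optimal} if it minimizes (\ref{eq:Q}) among partitions with $|\Gamma|$ clusters.

K{\l}opotek \cite{K22,K24} showed that the conflict can be resolved when all squared distances between clusters exceed $2Q(\Gamma,d)$, or a residual variant of this number. For clusters of a fixed shape, this threshold grows linearly with $n$. Smaller gaps are left as an open direction in \cite{K22}.

We determine how small the gaps may be.
\begin{itemize}
\item We give a threshold $\tau$ above which $\Gamma$ is the unique optimum and stays so under $\Gamma$-transformations (Theorem~\ref{th:opt}). For clusters of equal size, it replaces a sum over all $n$ points by twice the largest term.
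\item No valid threshold is below $2\tau/7$, on any instance (Theorem~\ref{th:lower}). Some constant loss is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).
\item If cluster sizes lie between $m$ and $N$, it suffices that the gap exceed $\sqrt{\max\{2,1+N/(2m)\}}$ times the largest diameter. The constant is sharp for every bound on $N/m$, already in Euclidean space (Theorem~\ref{th:diam}).
\item The axiomatic theorem holds with the threshold $\tau$, for a function that is defined on all inputs and needs no bound on the number of clusters (Theorem~\ref{th:main}).
\end{itemize}

Section~\ref{sec:prev} reviews related results. Section~\ref{sec:sep} introduces the separation condition, and Section~\ref{sec:crit} shows that it is nearly the weakest possible. Section~\ref{sec:ax} treats the axioms. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results and open questions.

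\section{Previous Work}\label{sec:prev}

Several ways around Kleinberg's theorem are known. Kleinberg \cite{Kle} allowed the output to be refined after a transformation. Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} require consistency only when the selected number of clusters is unchanged. K{\l}opotek and K{\l}opotek \cite{KK} restrict the transformations to certain geometric ones. Kuroda et al.\ \cite{Kur} recently showed that hierarchical analogues of the three axioms are compatible. Their axioms do not require optimality for $k$-means.

The closest work is \cite{K22} and its journal successor \cite{K24}. From them we take the plan of imposing the axioms on clusterable data, the subtraction of the smallest squared distance, and the idea of convergent transformations of clusters without substructure. Their clusterings are found by randomized seeding, for $k$ up to a prescribed bound. Euclidean embedding by adding a constant to squared distances is used for clustering by Roth et al.\ \cite{Roth}.

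Other papers certify that a partition is optimal for one given instance. The criterion of \cite{K17} uses enclosing balls, with gaps that grow with $k$. Li and Cao \cite{LC} obtain recovery thresholds for two balls. Little, Xie and Sun \cite[Lemma S.4.1]{LXS} show that a gap above $\sqrt{3/2}$ diameters gives a \emph{local} minimum. Theorem~\ref{th:diam} is the global counterpart, and shows that $\sqrt{3/2}$ does not suffice there.

Further certificates come from semidefinite relaxations \cite{Awa,LLL} and, for two clusters, from linear ones \cite{DK,DKW}. They use more information about the relative position of clusters than the gap, and we do not claim to subsume them. We borrow two tools from this literature: the partition matrices of Peng and Wei \cite{PW}, and the triangle inequalities of De Rosa and Khajavirad \cite{DK}, a summed form of which underlies (\ref{eq:key}). Searching a linkage tree for a well-separated partition is also an established idea \cite{BBV}.

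\section{Local Cluster Separation}\label{sec:sep}

Let $\sigma(d)$ be the smallest distance between distinct points. Fix a \emph{floor} $b$ with $0\le b\le\sigma(d)^2$, and define the \emph{excess} by
\[
u(i,l)=d(i,l)^2-b\quad(i\ne l),\qquad u(i,i)=0 .
\]
A $\Gamma$-transformation $d'$ is \emph{admissible} if $\sigma(d')^2\ge b$. We write $u'$ for its excess over the same floor. For $b=0$, every $\Gamma$-transformation is admissible. The floors $0$ and $\sigma(d)^2$ correspond to the variational and residual settings of \cite{K22}.

Let $\Gamma$ have $k$ clusters, $2\le k<n$. For $i\in C\in\Gamma$ put
\[
r(i)=\frac1{|C|}\sum_{l\in C}u(i,l),\qquad q(C)=\frac12\sum_{i\in C}r(i),
\]
and let $R=\max_i r(i)$ and $q^*=\max_C q(C)$. Then
\begin{equation}\label{eq:shift}
2Q(\Gamma,d)=\sum_{i\in S}r(i)+(n-k)b .
\end{equation}

\begin{definition}\label{def:sep}
Let $m_1\le m_2$ be the sizes of two smallest clusters of $\Gamma$. Put
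\[
t(c)=\max\Big\{R,\ \frac R2+\frac{q^*}{c}\Big\},\qquad
\tau(\Gamma,u)=t(m_1)+t(m_2).
\]
The \emph{gap} $g(\Gamma,u)$ is the least excess between points of different clusters. We call $\Gamma$ \emph{locally separated} if $g(\Gamma,u)>\tau(\Gamma,u)$.
\end{definition}

Three properties are immediate.
\begin{itemize}
\item[(T1)] $\tau\ge2R\ge0$.
\item[(T2)] $\tau$ depends only on the excesses inside clusters. It is nondecreasing in each of them and homogeneous of degree one.
\item[(T3)] $\tau$ does not increase when whole clusters are deleted, at least two being kept.
\end{itemize}

By (\ref{eq:shift}), variational separability \cite{K22,K24} is the condition $g>\sum_i r(i)$ with $b=0$. For $b=\sigma(d)^2$, the quantity $\beta=2Q-(n-k-1)\sigma(d)^2$ of those papers equals $b+\sum_i r(i)$. Residual separability asks that squared distances between clusters exceed $\beta$ in \cite{K24}, which is again $g>\sum_i r(i)$, and that they exceed $2\beta$ in \cite{K22}. Both papers exclude one-point clusters. So all these conditions imply ours, by the next theorem.

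\begin{theorem}\label{th:compare}
If $\Gamma$ has no one-point cluster, then $\tau\le2q^*\le\sum_i r(i)$. If all clusters have the same size, then $\tau=2R$.
\end{theorem}

\begin{proof}
The number $|C|q(C)$ is the sum of $u$ over the unordered pairs in $C$, and $|C|r(i)$ is the sum over those containing $i$. Hence $R\le q^*$, and $t(c)\le q^*$ for $c\ge2$. The second claim follows from $q(C)\le|C|R/2$.
\end{proof}

For example, let the clusters be congruent regular polygons of circumradius $1$, and let $b=0$. Then $r(i)=2$ for all $i$. Local separation requires distances above $2$ between clusters, whereas variational separability requires distances above $\sqrt{2n}$.

To prove optimality we need some notation. A \emph{rival} is a partition $\Gamma'\ne\Gamma$ with $k$ clusters. Put $Y_{il}=1/|B|$ if $i$ and $l$ lie in the same $B\in\Gamma'$, and $Y_{il}=0$ otherwise. Define $X$ from $\Gamma$ in the same way. With $z_+=\max\{z,0\}$, put
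\[
M_C=\sum_{i\in C}\sum_{l\notin C}Y_{il},\qquad
L_C=\sum_{i,l\in C}\Big(\frac1{|C|}-Y_{il}\Big)_+u(i,l)
\]
for $C\in\Gamma$, and let $M=\sum_CM_C$ and $L=\sum_CL_C$. We have $M>0$, since otherwise $\Gamma'$ would refine $\Gamma$ and hence equal it. For every admissible $d'$, equation (\ref{eq:shift}) gives
\begin{equation}\label{eq:diff}
2Q(\Gamma',d')-2Q(\Gamma,d')=\sum_{i,l}(Y_{il}-X_{il})u'(i,l)\ \ge\ gM-L ,
\end{equation}
because $u'\ge g$ between clusters and $0\le u'\le u$ inside them. Finally, put
\begin{equation}\label{eq:theta}
\theta_C=\sum_{B\in\Gamma'}\frac{|C\cap B|}{|B|},\qquad\text{so that}\qquad
\sum_{C\in\Gamma}(\theta_C-1)=|\Gamma'|-|\Gamma|=0 .
\end{equation}

\begin{theorem}\label{th:opt}
Every rival satisfies $L\le\tau M$. Consequently, a locally separated partition $\Gamma$ is the unique optimum for $d$ and for every admissible $\Gamma$-transformation of $d$. It also remains locally separated under these transformations.
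\end{theorem}

\begin{proof}
Fix $C\in\Gamma$ and write $c=|C|$, $\theta=\theta_C$. For $i\in C\cap B$ with $B\in\Gamma'$, put $x_i=|C\cap B|/|B|$. Then $x_i\le\min\{1,\theta\}$ and $M_C=\sum_{i\in C}(1-x_i)$. We claim that
\begin{equation}\label{eq:key}
(1-cY_{il})_+\le1+\theta-x_i-x_l\qquad(i,l\in C).
\end{equation}
If $\Gamma'$ separates $i$ from $l$, the left side is $1$ and $x_i+x_l\le\theta$. If both lie in $B$, then $cY_{il}=c/|B|\ge x_i$. So the left side is at most $1-x_i$, while $\theta-x_l\ge0$. This proves (\ref{eq:key}).

Multiply (\ref{eq:key}) by $u(i,l)/c$ and sum over $i,l\in C$. By the symmetry of $u$,
\begin{equation}\label{eq:LC}
L_C\le\sum_{i\in C}r(i)\,(1+\theta-2x_i).
\end{equation}
We deduce from this that
\begin{equation}\label{eq:charge}
L_C\le2t(c)M_C+2q^*(\theta-1).
\end{equation}

If $\theta\ge1$, write the right side of (\ref{eq:LC}) as $2\sum_i r(i)(1-x_i)+2q(C)(\theta-1)$. Then (\ref{eq:charge}) follows from $r(i)\le t(c)$ and $q(C)\le q^*$.

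Now let $\theta<1$. The coefficients $1+\theta-2x_i$ are nonnegative, so
\[
L_C\le R\big(2M_C-c(1-\theta)\big)
=2RM_C+2q^*(\theta-1)+\Big(\frac{2q^*}c-R\Big)c(1-\theta).
\]
Since $x_i\le\theta$, we have $0\le c(1-\theta)\le M_C$. As $2R+(2q^*/c-R)_+=2t(c)$, we obtain (\ref{eq:charge}) again.

Sum (\ref{eq:charge}) over $C$. The last terms cancel by (\ref{eq:theta}). Let $c_i$ be the size of the cluster of $\Gamma$ containing $i$. Since $Y$ is symmetric and $t$ is nonincreasing,
\[
L\le2\sum_Ct(|C|)M_C=\sum_C\sum_{i\in C}\sum_{l\notin C}Y_{il}\big(t(c_i)+t(c_l)\big)\le\tau M .
\]
If $g>\tau$, the right side of (\ref{eq:diff}) is therefore positive for every rival. The last claim holds because a $\Gamma$-transformation cannot decrease $g$ and, by (T2), cannot increase $\tau$.
\end{proof}

\section{Critical Cluster Separation}\label{sec:crit}

We now compare $\tau$ with the best threshold that any gap criterion could use.

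\begin{definition}
The \emph{critical gap} $g^*=g^*(\Gamma,u)$ is the maximum of $L/M$ over all rivals.
\end{definition}

Like $\tau$, it depends only on the excesses inside clusters.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] If $g>g^*$, then $\Gamma$ is the unique optimum under every admissible $\Gamma$-transformation.
\item[(b)] Let $0<h<g^*$, and set all excesses between clusters to $h$. Then $\Gamma$ is not optimal under some admissible $\Gamma$-transformation of the resulting pseudo-distance.
\item[(c)] We have $g^*\le\tau\le\frac72g^*$. For clusters of equal size, $\tau\le2g^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{eq:diff}).

For (b), take a rival with $L=g^*M$. Multiply by a small $\varepsilon>0$ the excesses of those pairs inside clusters for which $Y_{il}\ge X_{il}$. This transformation is admissible, and the sum in (\ref{eq:diff}) becomes $hM-L+O(\varepsilon)<0$.

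In (c), the bound $g^*\le\tau$ is Theorem~\ref{th:opt}. For the other bound assume $R>0$, since otherwise $\tau=0$. Each rival used below has exactly one mixed cluster, made of $p$ points from one cluster of $\Gamma$ and $p'$ from another. For such a rival, $M=2pp'/(p+p')<2\min\{p,p'\}$.

First move a point with $r(i)=R$ to another cluster. Its own cluster stays nonempty because $R>0$. Here $L\ge2R$ and $M<2$, so $R\le g^*$.

Next choose $C^*$ with $q(C^*)=q^*$. Split it into two nonempty parts so that the separated pairs carry at least half of its total excess. This is possible because a random split achieves one half on average. Any rival that keeps the two parts apart has $L\ge q^*$. Let $D_1,D_2$ be distinct clusters of sizes $m_1,m_2$. Since $q^*/|C^*|\le R/2$, we have $D_j\ne C^*$ whenever $q^*/m_j>R/2$. There are three cases.
\begin{itemize}
\item If $q^*/m_1\le R/2$, then $\tau=2R\le2g^*$. This covers equal sizes.
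\item If $q^*/m_2\le R/2<q^*/m_1$, attach one part of $C^*$ to $D_1$. Then $M<2m_1$, so $q^*/m_1\le2g^*$. Hence $\tau=\frac32R+q^*/m_1\le\frac72g^*$.
\item If $q^*/m_2>R/2$, split $C^*$ and merge $D_1$ with $D_2$. This gives $q^*(1/m_1+1/m_2)\le2g^*$. Hence $\tau=R+q^*(1/m_1+1/m_2)\le3g^*$.\qedhere
\end{itemize}
\end{proof}

One would like to use $g^*$ itself, but it cannot be computed efficiently. We rely on H{\aa}stad's theorem \cite{Has}: it is NP-hard to approximate the size of a maximum cut of a graph within any constant factor below $17/16$.

\begin{theorem}\label{th:hard}
For each of the floors $0$ and $\sigma(d)^2$, it is NP-hard to approximate $g^*$ within any constant factor below $17/16$.
\end{theorem}

\begin{proof}
Take a graph with $s$ vertices and maximum cut $\kappa\ge1$. Let $C$ be the vertex set of $s^2$ disjoint copies of it, and let $c=s^3$. Put $\Gamma=\{C,\{v\}\}$ for a new point $v$. Set $u=1$ on the edges and on the pairs containing $v$, and $u=\eta$ on the other pairs. For the floor $0$ take $\eta=c^{-2}$. For the floor $\sigma(d)^2$ take $\eta=0$ and $b=1$.

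The rivals are $\{P\cup\{v\},C\setminus P\}$ with $\emptyset\ne P\subsetneq C$. Both their clusters have at most $c$ points. Hence $L=2w(P)/c$, where $w(P)$ is the total excess between $P$ and $C\setminus P$. Also $M=2|P|/(|P|+1)$. Thus
\[
cg^*=\max_P\,(1+1/|P|)\,w(P).
\]
A set $P$ cuts at most $\min\{s^2\kappa,\,s|P|\}$ edges, and the non-edges add at most $1/4$ to $w(P)$. Therefore $s^2\kappa\le cg^*\le s^2\kappa+s+1$. So $sg^*=\kappa(1+O(1/s))$, and the claim follows from H{\aa}stad's theorem.
\end{proof}

If only the diameters and the imbalance of the clusters are known, the best constant can be found exactly.

\begin{theorem}\label{th:diam}
Suppose all cluster sizes lie between $m$ and $N$, and let $\Delta$ be the largest excess inside a cluster. Then
\[
g^*\le\max\Big\{2,\ 1+\frac N{2m}\Big\}\,\Delta .
\]
Conversely, let $\rho\ge1$ and $\gamma<\max\{2,1+\rho/2\}$. Then some Euclidean data set has a non-optimal partition with $N\le\rho m$ and $g>\gamma\Delta$, where $b=0$.
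\end{theorem}

\begin{proof}
Put $\lambda=\max\{1,N/(2m)\}$. Fix a rival and a cluster $C\in\Gamma$ of size $c$. For $B\in\Gamma'$ let $a_B=|C\cap B|/c$ and $x_B=|C\cap B|/|B|$, so that $\sum_Ba_B=1$. Define
\[
U=\sum_Ba_B(1-x_B),\quad V=\sum_Bx_B(1-a_B),\quad W=\sum_Ba_B(x_B-a_B)_+ .
\]
Then $cU=M_C$ and $V-U=\theta_C-1$. Using $z_+=z+(-z)_+$, we get
\begin{equation}\label{eq:W}
L_C\le\Delta\sum_{i,l\in C}\Big(\frac1c-Y_{il}\Big)_+=\Delta\,(M_C+cW).
\end{equation}

We claim that $W\le V$ and $2W\le U+V$. The first inequality holds term by term, since $(x-a)_+\le x(1-a)$ for $a,x\in[0,1]$.

For the second, the term of $U+V-2W$ belonging to $(a,x)$ is $a+x-2ax-2a(x-a)_+$. It is concave in $x\in[0,1]$, so it is at least $\min\{a,(1-a)(1-2a)\}$. For $a\le1/2$ this minimum is at least $a(1-2a)\ge0$. So we are done unless some $a_B$ equals $\alpha>1/2$. That term is at least $-(1-\alpha)(2\alpha-1)$. Every other term has $a\le1-\alpha$, and so is at least $a(2\alpha-1)$. These other terms sum to at least $(1-\alpha)(2\alpha-1)$, which proves the claim.

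Let $\nu=\lambda m/c$, so that $1/2\le\nu\le\lambda$. Then
\[
W\le(\lambda-\nu)U+\nu V .
\]
For $\nu\ge1$ this follows from $W\le V$. For $\nu<1$ the right side is at least $(1-\nu)(U+V)+(2\nu-1)V\ge W$. Multiplying by $c$ gives $cW\le\lambda M_C+\lambda m(\theta_C-1)$. Insert this in (\ref{eq:W}), sum over $C$ and use (\ref{eq:theta}). We obtain $L\le(1+\lambda)\Delta M$, as required.

For the converse we give two families with $\Delta=1$ and $g=h$, where $h>\gamma$ is chosen in the stated range. Coinciding points can afterwards be moved slightly apart, since all the required inequalities are strict.

First let $1<h<1+\rho/2$. Take two regular simplices with $m$ vertices and unit edges, with all squared distances between them equal to $h$. To get them, halve a regular simplex with $2m$ vertices and translate one half by $\sqrt{h-1}$ in a new orthogonal direction. Far away, place a third cluster of $\lfloor\rho m\rfloor$ points, divided as evenly as possible between two locations at distance $1$. This partition costs $m(1+\rho/4)+O(1)$. Merging the simplices and splitting the third cluster costs $m(1+h)/2+O(1)$, which is less for large $m$.

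Now let $0<h<2$. Take orthonormal vectors $e_1,\dots,e_k$ and put $v_j=\sqrt{h/2}\,e_j$. For $j=1,2$, cluster $j$ has $m$ points at $v_j$. For $j\ge3$, it has one point at $v_j$ and $m-1$ points at $v_j+e_j$. This partition costs $(k-2)(1-1/m)$. Merging the first two clusters and forming the new cluster $\{v_3,\dots,v_k\}$ costs $(m+k-3)h/2$. This is less if we choose $m$ with $1-1/m>h/2$ and then take $k$ large.
\end{proof}

In particular, suppose no cluster is more than twice as large as another. Then distances above $\sqrt2$ times the largest diameter make $k$-means consistent, whatever $n$, $k$ and the dimension are.

\section{Local Separation and the Axioms}\label{sec:ax}

From now on the floor is either always $0$ (the \emph{plain} version) or always $\sigma(d)^2$ (the \emph{residual} version). We count $\{S\}$ as locally separated.

An admissible transformation of a locally separated partition does not change the floor. Indeed, in the residual version the gap is positive, so a closest pair lies inside a cluster, and its distance can neither rise nor fall. Thus Theorem~\ref{th:opt} applies in both versions.

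\begin{theorem}\label{th:chain}
The locally separated partitions of a data set form a chain under refinement. They can all be listed deterministically with $O(n^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\Gamma\ne\{S\}$ be locally separated with gap $g$. Join two points by an edge when their excess is below $g$. No edge joins different clusters. Suppose a cluster splits into nonempty sets $A,B$ with no edge between them, where $|B|\ge|A|$. Then $r(i)\ge g/2$ for $i\in A$, so $\tau\ge g$ by (T1), a contradiction. Hence the clusters are the components of this graph. Component partitions for different thresholds are nested, which gives the chain.

Compute a minimum spanning tree in $O(n^2)$ operations, and insert its edges in increasing order. Every component partition appears in this process, and the gap of the current partition is the weight of the next edge. For each point, maintain the sum of its excesses within its current cluster. Merging $A$ and $B$ takes $O(|A||B|)$ operations, which is $O(n^2)$ in total. From these sums, $\tau$ is found in $O(n)$ operations at each of the fewer than $n$ stages.
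\end{proof}

\begin{definition}
Let $F(d)$ be the finest locally separated partition without one-point clusters.
\end{definition}

The function $F$ is defined for every $d$, because $\{S\}$ is always a candidate. By Kleinberg's argument it cannot be fully consistent: a transformation may create clusters inside a cluster. The next two definitions exclude this. The first follows \cite{K22}, with order preservation as in \cite{K24}, but is stated for excesses.

\begin{definition}\label{def:conv}
An admissible $\Gamma$-transformation is \emph{convergent} if, for any two pairs $e,f$ inside the same cluster,
\[
u(e)\le u(f)\quad\Longrightarrow\quad u'(e)\le u'(f)\ \text{ and }\ u'(e)u(f)\ge u'(f)u(e).
\]
\end{definition}

\begin{definition}
A cluster $C$ is \emph{cohesive} if it has no partition $\Pi$ into at least two blocks, each of at least two points, such that
\[
h>\tau(\Pi,\min\{u,h\}),\qquad\text{where } h=g(\Pi,u).
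\]
Here $u$ is the excess of the whole data set, restricted to $C$.
\end{definition}

The truncation is needed because replacing $u$ by $\min\{u,h\}$ on $C$ is itself convergent. So a cluster that is not cohesive acquires a locally separated partition under some convergent transformation.

\begin{theorem}\label{th:main}
In both versions, $F$ is computed deterministically with $O(n^2)$ operations and has the following properties.
\begin{enumerate}
\item[(a)] \emph{Optimality.} $F(d)$ is the unique $k$-means optimum with $k=|F(d)|$, for $d$ and for every admissible $F(d)$-transformation of $d$.
\item[(b)] \emph{Invariance.} $F$ is scale-invariant. The residual version is also unchanged when a constant is added to all squared distances between distinct points. A large constant makes any $d$ Euclidean.
\item[(c)] \emph{Richness.} Every partition without one-point clusters equals $F(d)$ for some Euclidean $d$ under which its clusters are cohesive.
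\item[(d)] \emph{Refinement consistency.} For every admissible $F(d)$-transformation $d'$, the partition $F(d')$ refines $F(d)$. In particular, they coincide if they have the same number of clusters.
\item[(e)] \emph{Convergent consistency.} Let $\Gamma$ be locally separated, with cohesive clusters of at least two points. Then it keeps these properties under every convergent $\Gamma$-transformation $d'$, and $F(d')=F(d)=\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The running time is Theorem~\ref{th:chain}, and (a) is Theorem~\ref{th:opt}.

(b) Scaling $d$ multiplies $g$ and $\tau$ by the same factor. Adding $\delta$ to the squared distances leaves the residual excess unchanged. Let $D$ be the matrix of squared distances and $J=I-\mathbf{1}\mathbf{1}^T/n$. The addition changes $-\frac12JDJ$ by $\frac\delta2J$. For large $\delta$ the result is positive semidefinite, so it is the Gram matrix of a Euclidean embedding.

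(d) By Theorem~\ref{th:opt}, $F(d)$ is locally separated for $d'$. By Theorem~\ref{th:chain} and the definition of $F$, the partition $F(d')$ refines it.

(e) We first show that $F(d)=\Gamma$. As in (d), $F(d)$ refines $\Gamma$. Suppose it induces a partition $\Pi$ with at least two blocks on some $C\in\Gamma$. By (T3) and (T2),
\[
h:=g(\Pi,u)\ge g(F(d),u)>\tau(F(d),u)\ge\tau(\Pi,u)\ge\tau(\Pi,\min\{u,h\}).
\]
This contradicts the cohesion of $C$.

Since $\Gamma$ stays locally separated under $d'$, it remains to show that its clusters stay cohesive. The argument just given then yields $F(d')=\Gamma$. Suppose $\Pi$ witnesses that $C$ is not cohesive for $u'$. Put $h'=g(\Pi,u')>0$, and let $f$ be a pair attaining $h=g(\Pi,u)$. Then $h\ge u'(f)\ge h'$. We claim that every pair $e$ in $C$ satisfies
\[
\frac{\min\{u(e),h\}}h\le\frac{\min\{u'(e),h'\}}{h'} .
\]
If $u'(e)\ge h'$, the right side is $1$. Otherwise $u'(e)<u'(f)$, so $u(e)<u(f)$ by order preservation. Definition~\ref{def:conv} then gives $u'(e)h\ge u'(f)u(e)\ge h'u(e)$, which proves the claim. By (T2),
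\[
\frac{\tau(\Pi,\min\{u,h\})}h\le\frac{\tau(\Pi,\min\{u',h'\})}{h'}<1 .
\]
So $C$ was not cohesive for $u$, a contradiction.

(c) Given $\Gamma$, send $i\in C$ to $e_i/\sqrt2+\sqrt{H/2}\,e_C$, where all the vectors $e_i,e_C$ are orthonormal. Squared distances are $1$ inside clusters and $1+H$ between them. So $\Gamma$ is locally separated for large $H$. Inside a cluster the excess is a constant $h\in\{0,1\}$. Any partition of that cluster into at least two blocks of at least two points has gap $h$ and $\tau\ge2R\ge h$. Hence the clusters are cohesive, and (e) gives $F(d)=\Gamma$.
\end{proof}

When $k<n$ is prescribed, neither cohesion nor convergence is needed. By Theorem~\ref{th:chain}, a data set has at most one locally separated partition with $k$ clusters. On the data sets that have one, exact $k$-means is scale-invariant, consistent under all admissible transformations and computable with $O(n^2)$ operations. By the construction in (c), it also attains every partition into $k$ clusters, including those with one-point clusters.

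\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{th:main} also works with the larger threshold $\sum_i r(i)$. On partitions without one-point clusters, that threshold is at least $\tau$ and satisfies (T2) and (T3). This recovers the wide gap theorems of \cite{K22}, with convergence and absence of substructure understood as in Section~\ref{sec:ax}. With the threshold $\tau$, every wide gap partition still appears in the list of Theorem~\ref{th:chain}. The function $F$ may return a refinement of it, because it detects narrower gaps.

In the residual version, convergence has to be measured on excesses. If it is measured on distances, as in \cite[Theorem 8]{K22}, a cluster can become separable. Let $C=A\cup B$ with $|A|=2$ and $|B|=4$. Let the squared distances be $1$ in $A$, $4$ in $B$ and $9$ between them. Add a distant second cluster of two points at distance $1$.

The partition $\{A,B\}$ of $C$ has $\beta=10>9$. Any other proper partition of $C$ without one-point blocks separates a pair at squared distance at most $4$. It also has $\beta\ge7$, since $r(i)\ge3/2$ on $B$. So $C$ is not residually separable. Now replace $1,4,9$ by $1,1,2.1$. This keeps the order and the lowest distance, and shortens longer distances by a larger percentage. Yet $\{A,B\}$ now has $2\beta=2<2.1$, so $C$ has become residually separable. Definition~\ref{def:conv} rules this transformation out.

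Two limits of the lower bounds should be noted. First, Theorem~\ref{th:lower} concerns criteria that bound the smallest distance between clusters. A particular data set may behave consistently with a smaller gap if most distances between its clusters are large. Second, the transformation in Theorem~\ref{th:lower}(b) need not be Euclidean. It becomes Euclidean after adding a constant to the squared distances, which does not change the optimal partitions. The examples of Theorem~\ref{th:diam} are Euclidean as they stand.

\section{Conclusions}\label{sec:concl}

The gap needed to reconcile $k$-means with the weakened axioms does not depend on the total cost of the clustering. Up to a factor $7/2$, it is determined by two quantities: the largest mean excess from a point to its own cluster, and the largest cost of one cluster divided by the smallest cluster size. On distances, this is a factor below $1.88$.

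Two questions remain open. The best factor within which the critical gap can be approximated in polynomial time lies between $17/16$ and $7/2$, unless $\mathrm P=\mathrm{NP}$, and we do not know its value. The sharpness examples of Theorem~\ref{th:diam} use unbounded dimension, so smaller constants may suffice when the data and their transformations are confined to a fixed dimension.

\end{document}
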